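# On the Complexity of Predicting the Rate of the Optimum s-Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimum $s$-gradient method, or conjugate-gradient method restarted every $s$ steps, reduces a positive definite quadratic function $f$ by factors $f(x_{k+1})/f(x_k)$ that tend to a limit. It is shown that predicting this limit is PSPACE-hard, even when it is known to be either at most $2^{-m}$ or at least $1-2^{-m}$. The input consists of $s$, a rational diagonal matrix and a rational starting vector, and arithmetic is exact. The matrices used for this result are very ill-conditioned. For condition numbers below 2 it remains PSPACE-hard to estimate the limit within any fixed factor.

## 1. Introduction and Summary.

Let the optimum $s$-gradient method be applied to $f(x)=\frac12x^TAx$, and put $\rho_k=f(x_{k+1})/f(x_k)$. Forsythe [6] proved that, unless the first step reaches the minimum, the $\rho_k$ lie between two constants in $(0,1)$ that depend on the start. In fact they increase to a limit $\rho_\infty$, the *asymptotic rate*; see (2.2). He also remarked that, already for $s=1$, the limiting behavior depends on $x_0$ in a very complicated way. We ask how far his bounds can be sharpened by any efficient calculation from $s$, $A$ and $x_0$.

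The main result (2.5) shows that in general they can hardly be sharpened at all. It is PSPACE-hard to distinguish $\rho_\infty\le2^{-m}$ from $\rho_\infty\ge1-2^{-m}$. Thus, unless P = PSPACE, every lower or upper bound for $\rho_\infty$ that is computable in polynomial time misses on some input by nearly the whole unit interval; see (2.6). The examples persist on open sets of starting vectors. Theorem (7.1) gives a multiplicative version for matrices with condition number close to 1.

The proof makes the iteration evaluate a quantified Boolean formula. In Sec. 3 we find that, when the eigenvalues form $s+1$ tight clusters, the method reduces to an explicit interaction between the clusters. In Sec. 4 the formula is evaluated by a chain of scalar differential equations. In Sec. 5 the chain is brought to a form that the clusters can imitate, and in Sec. 6 the matrix is built.

Two ideas are borrowed. Colbrook, Stepaniants and Townsend [4] obtained slow motion, governed by a differential equation, from eigenvalues at which two steps multiply a component of the normalized gradient by nearly $-1$. Kawamura [8] evaluated quantified formulas by polynomially many layers of integration over exponentially many time steps. Hardness results of a similar kind are known for the simplex method [5], and for online gradient descent, where the objective changes from step to step [3]. The author knows of none for a gradient method on one fixed positive definite quadratic function.

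In our examples $s$ grows with the formula, and nothing is claimed for fixed $s$. The change of rate comes after exponentially many steps. The results therefore limit the asymptotic theory of the method, and do not describe floating-point computation.

## 2. The Optimum s-gradient Method and Its Rate.

Let $A$ be symmetric and positive definite, with extreme eigenvalues $\lambda_1$ and $\lambda_n$, and let $z_k=Ax_k$. The point $x_{k+1}$ minimizes $f$ over the plane of all $q(A)x_k$ with $\deg q\le s$ and $q(0)=1$. Suppose that $z_k$ has components for at least $s+1$ distinct eigenvalues. Then, by (2.11) of [6],

$$z_{k+1}=P_k(A)z_k/P_k(0).\tag{2.1}$$

Here $P_k$ is the monic orthogonal polynomial of degree $s$ for the inner product $z_k^Tp(A)q(A)z_k$. Its zeros lie in $(\lambda_1,\lambda_n)$.

The following facts are known; see Pronzato, Wynn and Zhigljavsky [9] for the monotonicity.

**(2.2) Lemma.** *If the iteration does not terminate, then $\rho_k\le\rho_{k+1}$. If $y_k$ is any nonzero multiple of $z_k$, then*

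$$\rho_k=\frac{(y_k^TA^{-1}y_{k+1})^2}{(y_k^TA^{-1}y_k)(y_{k+1}^TA^{-1}y_{k+1})}.\tag{2.3}$$

Proof. By minimality, $x_{k+1}^TAq(A)x_k=x_{k+1}^TAx_{k+1}$ whenever $\deg q\le s$ and $q(0)=1$. The choice $q=1$ gives (2.3). The choice $q=P_{k+1}/P_{k+1}(0)$ gives $x_{k+2}^TAx_k=x_{k+1}^TAx_{k+1}$. The Cauchy–Schwarz inequality then gives $\rho_k\le\rho_{k+1}$.

Thus $\rho_0$ is a lower bound for $\rho_\infty$. Birman [2] gave an upper bound by means of Chebyshev polynomials. The best upper bound that ignores $x_0$ is given by a minimax problem on the spectrum (Greenbaum [7]), and so by a linear program. All three are computable in polynomial time.

For $s=1$, Akaike [1] and Yu [12] studied the rates that occur for almost all starts. Zhuk and Bondarenko [13] studied the essential range of the rate for restarted iterations. According to [4], the directions of $z_{2k}$ converge for $s\le3$ and need not converge for $s\ge4$. These results do not say whether the rate belonging to a given start can be found efficiently.

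Consider formulas

$$\Psi=\forall b_1\exists b_2\cdots\forall b_{2r-1}\exists b_{2r}\,\Psi_0,\tag{2.4}$$

where $\Psi_0$ is a conjunction of clauses with three literals each. To decide whether $\Psi$ is true is PSPACE-complete [10].

**(2.5) Theorem.** *Given $\Psi$ and a positive integer $m$, one can compute the following in time polynomial in $m$ and the length of $\Psi$: an integer $s$; a rational diagonal positive definite matrix $A$ with distinct eigenvalues, of order $n$, where $s<n\le2s+1$; and a rational vector $x_0$ without zero components. They have these properties:*

(i) *If $\Psi$ is false, then $\rho_k\le2^{-m}$ for all $k$.*

(ii) *If $\Psi$ is true, then $\rho_k\le2^{-m}$ for $k\le2^m$, but $\rho_\infty\ge1-2^{-m}$.*

*The same holds for every start in some neighborhood of $x_0$.*

**(2.6) Corollary.** *Fix $m\ge2$, and assume that P $\ne$ PSPACE. Every lower bound for $\rho_\infty$ computable in polynomial time from $s,A,x_0$ is at most $2^{-m}$ at some input with $\rho_\infty\ge1-2^{-m}$. Every such upper bound is at least $1-2^{-m}$ at some input with $\rho_\infty\le2^{-m}$.*

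Proof. Otherwise the bound, evaluated at the data of (2.5), would decide $\Psi$.

**(2.7) Convention.** Let $N$ be the length of $\Psi$ plus $m$. A quantity is *moderate* if its absolute value is at most $2^{N^c}$, for an absolute constant $c$. We shall choose twelve parameters, in the order

$$\Gamma,\ K,\ B,\ \eta,\ \eta_1,\ \sigma,\ K_1,\ \sigma',\ \delta,\ h,\ R,\ \varepsilon .$$

The numbers $K,B,K_1$ are integers bounded by a polynomial in $N$. The others are powers of 2 that are moderate together with their reciprocals.

The constant in an error term such as $O(\eta)$ or $O(1/R)$ is moderate, and depends only on parameters earlier in the list. Hence "small enough" and "large enough" can be achieved with polynomially many bits. Since the list has fixed length, the exponents $c$ remain bounded. We often use the fact that a product of polynomially many factors with a common moderate bound is moderate.

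## 3. Behavior of the Method on a Clustered Spectrum.

**(3.1) Definition.** Let $\mu_0,\dots,\mu_s$ be distinct numbers, called *sites*, of which $\mu_0$ is the least. Put $d_i=\prod_{l\ne i}(\mu_i-\mu_l)$. Each site has *type* 0 or 1 and carries a node at $\mu_i$. Some sites other than $\mu_0$ are *cells*. A cell has a second node, at $\mu_i+\varepsilon^2g_i/d_i^2$, where $g_i\ne0$. For the remaining sites $g_i=0$. The diagonal entries of $A$ are the nodes, each increased by $\varepsilon^2\Lambda-\mu_0$, where $\Lambda>0$.

At step $k$ the sites of type $k \bmod 2$ are *active* and the others are *passive*. Define the *weight* $W_i>0$ of a vector $y_k$ at site $i$ by writing the sum of the squares of its components there as

$$W_i\quad\text{(active site)},\qquad \varepsilon^2/(d_i^2W_i)\quad\text{(passive site)}.$$

Let $p_i$ be the fraction of this sum at the second node, with $p_i=0$ if there is none. The *field* at site $i$ is

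$$F_i=\sum_l\frac{W_l}{\mu_i-\mu_l},$$

summed over the sites $l$ of the other type.

We scale the gradients as follows. Let $\langle\ ,\ \rangle$ be the inner product on the nodes given by the squared components of $y_k$. Let $P$ be the polynomial of degree at most $s$ such that

$$\langle P,q\rangle=\varepsilon\cdot(\text{coefficient of }t^s\text{ in }q)\qquad(\deg q\le s).\tag{3.2}$$

Obtain $y_{k+1}$ by multiplying each component of $y_k$ by the value of $P$ at its node. Up to a factor and a translation of the variable, $P$ is the polynomial of (2.1). Hence, if $y_0=z_0$, every $y_k$ is a multiple of $z_k$.

**(3.3) Lemma.** *Suppose that $s$ is polynomially bounded, and that the $\mu_i$, $g_i$, $(\mu_i-\mu_l)^{-1}$, $\Lambda^{\pm1}$ and, at step $k$, the $W_i^{\pm1}$ have a given moderate bound. For small $\varepsilon$ there are numbers*

$$c_i=g_iW_iF_i+O(\varepsilon^2)\ \ (i\text{ active}),\qquad c_i=O(\varepsilon^2)\ \ (i\text{ passive})\tag{3.4}$$

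*such that, with $Z_i=1+c_i^2p_i(1-p_i)$ and $|p|=\sum p_i$, the values at step $k+1$ are*

$$\begin{gathered}p_i'=\frac{p_i\,[1+c_i(1-p_i)]^2}{Z_i},\qquad 1-p_i'=\frac{(1-p_i)(1-c_ip_i)^2}{Z_i},\\ W_i'=\frac{W_i}{Z_i}\,[1+O(\varepsilon^2|p|)].\end{gathered}\tag{3.5}$$

*If $\mu_0$ is active, then*

$$\rho_k=(1+\Lambda d_0^2W_0|F_0|)^{-1}+O(\varepsilon^2).\tag{3.6}$$

Proof. Put $w_i=W_i$ at an active site and $w_i=1/(d_i^2W_i)$ at a passive site. Write the values of $P$ at the two nodes of site $i$ as $\varepsilon^{\pm1}\alpha_i$ and $\varepsilon^{\pm1}(\alpha_i+\beta_i)$, with the upper sign at active sites. If there is only one node, put $\beta_i=0$.

Let $\ell_0,\dots,\ell_s$ be the Lagrange polynomials of the sites. Then $\ell_l'(\mu_i)=d_i/[d_l(\mu_i-\mu_l)]$ for $l\ne i$. From $P=\sum P(\mu_l)\ell_l$ we obtain $\beta_i=O(\varepsilon^2\|\alpha\|)$ at passive sites, and

$$\beta_i=\frac{g_i}{d_i}\sum_{l\text{ passive}}\frac{\alpha_l}{d_l(\mu_i-\mu_l)}+O(\varepsilon^2\|\alpha\|)$$

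at active sites. Next take $q=\ell_i$ in (3.2). Its value at the second node of any cell differs by $O(\varepsilon^2)$ from its value at the first. Therefore

$$w_i(\alpha_i+p_i\beta_i)=1/d_i+O(\varepsilon^2|p|\,\|\alpha\|).$$

These equations, read first at the passive and then at the active sites, give $\|\alpha\|=O(1)+O(\varepsilon^2\|\alpha\|)$. Hence $\|\alpha\|=O(1)$, and $\alpha_l=d_lW_l+O(\varepsilon^2)$ at passive sites.

Put $\bar\alpha_i=\alpha_i+p_i\beta_i$ and $c_i=\beta_i/\bar\alpha_i$. Then (3.4) holds. Moreover

$$\alpha_i=\bar\alpha_i(1-c_ip_i),\qquad\alpha_i+\beta_i=\bar\alpha_i[1+c_i(1-p_i)].$$

This gives the formulas for $p_i'$ and $1-p_i'$. It also gives $w_i'=w_i\bar\alpha_i^2Z_i=Z_i(d_i^2w_i)^{-1}[1+O(\varepsilon^2|p|)]$. The formula for $W_i'$ follows, since $Z_i=1+O(\varepsilon^4p_i)$ at a passive site.

If $\mu_0$ is active, the three products in (2.3) are, in order,

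$$\frac1{\varepsilon\Lambda d_0}+O(\varepsilon),\qquad\frac{W_0}{\varepsilon^2\Lambda}+O(1),\qquad\frac1{\Lambda d_0^2W_0}+|F_0|+O(\varepsilon^2).$$

This proves (3.6) and the lemma.

The factor $|p|$ in (3.5) will allow us to sum the errors over infinitely many steps.

## 4. Evaluation of a Formula by Repeated Integration.

By repeating clauses, assume that their number $J$ is a power of 2. Put $\tau=10^{-4}/J$. Let $\langle\ \rangle_j$ denote the mean over an angle $\theta_j$.

**(4.1) Lemma.** *One can compute in polynomial time numbers $a_1,\dots,a_q\in\{0,1\}$ and a rational polynomial $T_0$ in $\cos\theta_1,\dots,\cos\theta_q$ with the following properties. The functions $T_0$ and*

$$T_j=a_j+(1-2a_j)\,u\,\langle T_{j-1}^2\rangle_j\qquad(j=1,\dots,q)$$

*take values in $[0,1]$ for $0\le u\le1$. For $1-\tau\le u\le1$, the number $T_q(u)$ is within $0.03$ of the truth value of $\Psi$.*

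Proof. Each Boolean variable is assigned one of the angles. The other angles do not occur in $T_0$, so their stages involve no averaging. An angle represents *true* if its cosine is at least $1/20$, and *false* if its cosine is at most $-1/20$. Each of these sets fills more than $0.48$ of the circle. Say that $T_j$ *represents* a predicate if it is within $0.03$ of the predicate's value whenever $1-\tau\le u\le 1$ and all its angles represent truth values.

Let $\chi(y)$ be the probability of a minority of successes in an odd number of independent trials, each with success probability $(1+y)/2$. With $O(\log(1/\tau))$ trials, the polynomial $\chi$ is at most $\tau$ on $[1/20,1]$ and at least $1-\tau$ on $[-1,-1/20]$. Associate $\chi(\cos\theta)$ with a variable and $\chi(-\cos\theta)$ with its negation. Associate with a clause the product over its three literals. Let $T_0$ be 1 minus the average of these $J$ products.

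Then $0\le T_0\le1$, and the recurrence preserves this interval. Also $T_0\ge1-\tau$ where $\Psi_0$ is true, and $T_0\le1-0.9/J$ where it is false. Begin with $\log_2(4J)$ stages with $a_j=0$ and no averaging. They produce $u^{4J-1}T_0^{4J}$. This represents $\Psi_0$, because $(1-\tau)^{8J}>0.99$ and $e^{-3.6}<0.03$.

Suppose that $T_{j-1}$ represents $\Pi$, and let $\theta_j$ be the angle of the variable $b$. Take $a_j=1$. Then $T_j\le0.55$ where $\exists b\,\Pi$ holds, and $T_j\ge0.95$ where it fails.

Follow this by fourteen stages with $a_j=1$ and no averaging. They apply seven times the increasing map $T\mapsto1-u(1-uT^2)^2$, which for $u=1$ is the amplifier of Valiant [11]. Starting from $0.55$, the iterates are bounded in turn by

$$0.515,\quad0.462,\quad0.383,\quad0.273,\quad0.145,\quad0.044,\quad0.005 .$$

Starting from $0.95$, they are all at least $0.99$. The result therefore represents $\neg\exists b\,\Pi$.

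Do this for $b_{2r},\dots,b_1$. Since $\neg\exists b\,\neg\exists b'$ means $\forall b\,\exists b'$, the lemma is proved.

By a *cosine polynomial* we mean an explicitly listed rational combination of functions $\cos\nu t$, where the integers $\nu\ge0$ are written in binary.

**(4.2) Lemma.** *One can compute in polynomial time a cosine polynomial $X_0$ and a chain of equations, for $l=1,\dots,L$, each of one of the forms*

$$X_l''=e^tX_{l-1}^2,\qquad X_l''=U_lX_{l-1}+V_l,\tag{4.3}$$

*where $U_l,V_l$ are cosine polynomials. The chain has a solution on $t\le0$ with these properties:*

(i) *For certain cosine polynomials $X_l^0$, also computed, $X_l-X_l^0$ and its derivative are bounded by a moderate multiple of $e^t$.*

(ii) *$X_L\le1.01$ throughout. If $\Psi$ is false, then $X_L\le0.04$ on $[-\tau,0]$. If $\Psi$ is true, then $X_L\ge0.86$ on a subset of $[-\tau/5,-\tau/10]$ of measure at least $\tau/2000$.*

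Proof. Introduce further angles $\phi_0,\dots,\phi_q,\psi$. With $\kappa_j=\Gamma^{2(q-j)+1}$ and $\Omega=\kappa_0^2$, we shall substitute

$$u=e^t,\qquad\phi_j=\kappa_jt,\qquad\theta_j=\Gamma\kappa_jt,\qquad\psi=\Omega t .$$

Each of $\psi,\phi_0,\theta_1,\phi_1,\dots,\theta_q,\phi_q$ turns at least $\Gamma$ times as fast as the next.

Until the substitution is made, we work with polynomials in $u$ whose coefficients are trigonometric polynomials in independent angles. The norm is the maximum over all angles and $0\le u\le1$. A term $u^ke^{i(\cdots)}$ becomes $e^{(k+i\nu)t}$ on substitution, and we call $\nu$ its frequency. Let the operator $I$ divide this term by $(k+i\nu)^2$. Thus $I$ inverts $d^2/dt^2$.

Put $X_0=T_0\cos\phi_0\cos\psi$ and $L=4q$. For $j=1,\dots,q$ define

$$\begin{aligned}X_{4j-3}&=I(uX_{4j-4}^2),\\ X_{4j-2}&=I(-32\,\Omega^2\cos2\psi\,\cos\phi_j\,X_{4j-3}),\\ X_{4j-1}&=I(\kappa_j^4X_{4j-2}),\\ X_{4j}&=I\big(-\Omega^2\cos\psi\,[a_j\cos\phi_j+(1-2a_j)X_{4j-1}]\big).\end{aligned}$$

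These are equations of the form (4.3). By induction, $X_{4j}$ contains only odd harmonics of $\psi$, and no $\phi_i$ with $i>j$.

In one stage a bound $D$ for the degrees in the separate variables becomes $2D+3$. Hence all degrees, and the numbers of terms, have a moderate bound independent of $\Gamma$. It follows that the frequency of a term is, up to a factor $1+O(1/\Gamma)$, the contribution of the fastest angle in it.

For a polynomial $c(u)$ of degree $D$, Markov's inequality gives $\|uc'\|\le2D^2\|c\|$. Expanding $(i\nu+u\,d/du)^{-2}$ in a geometric series, we find for $\nu\ne0$ that

$$I\big(c(u)e^{i(\cdots)}\big)=-\nu^{-2}\,[c(u)+O(\|c\|/\Gamma)]\,e^{i(\cdots)}.\tag{4.4}$$

Let $e_j=\|X_{4j}-T_j\cos\phi_j\cos\psi\|$, so that $e_0=0$. Suppose that $e_{j-1}\le1$, and put $G=uX_{4j-4}^2$. Since $|G|\le4u$, two integrations from $t=-\infty$ give $\|X_{4j-3}\|\le4$.

By (4.4), the part of $-32\,\Omega^2\cos2\psi\,X_{4j-3}$ that is free of $\psi$ equals, within $O(1/\Gamma)$, the mean of $8G\cos2\psi$ over $\psi$. It is therefore

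$$2uT_{j-1}^2\cos^2\phi_{j-1}+O(e_{j-1}+1/\Gamma).$$

To form $X_{4j-1}$ we multiply by $\cos\phi_j$ and apply $\kappa_j^4I^2$. There are three kinds of terms.

- Those containing $\psi$ contribute $O(\kappa_j^4/\Omega^2)=O(1/\Gamma)$.
- Those free of $\psi$, but containing an angle faster than $\phi_j$, have $|\nu|\ge\Gamma\kappa_j/2$. They contribute $O(1/\Gamma)$.
- The rest have $|\nu|=\kappa_j[1+O(1/\Gamma)]$, and are reproduced within $O(1/\Gamma)$.

The effect is to average over the faster angles, so that

$$X_{4j-1}=u\langle T_{j-1}^2\rangle_j\cos\phi_j+O(e_{j-1}+1/\Gamma).$$

Every term in the last equation of the stage is an odd harmonic of $\psi$. So (4.4) gives $e_j=O(e_{j-1}+1/\Gamma)$, with one moderate constant for all $j$. Hence all $e_j\le0.01$ for large $\Gamma$.

Now (ii) follows from (4.1). Indeed, a cosine exceeds $0.95$ on more than a tenth of its period. Thus, for large $\Gamma$, both $\cos\kappa_qt$ and $\cos\Omega t$ exceed $0.95$ on a subset of $[-\tau/5,-\tau/10]$ of measure at least $\tau/2000$.

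For (i), let $X_l^0$ be the value of $X_l$ at $u=0$. For $l\ge1$ it is zero unless $l=4j$, and then it is $I(-\Omega^2a_j\cos\psi\cos\phi_j)$. Both $X_l$ and its derivative with respect to $t$ have moderate norm and degree. Markov's inequality in $u$ now gives (i), and completes the proof.

## 5. Networks of Exponentials.

The cells of Sec. 3 will imitate a system $\xi_j''=\sum_iM_{ji}e^{\xi_i}$, in the following sense.

**(5.1) Definition.** A *network* consists of a lower triangular matrix $M$, with $M_{jj}=-\sigma_j<0$, and initial vectors $\xi^0,v^0$. Its indices are called cells, and $i$ *feeds* $j$ if $i\ne j$ and $M_{ji}\ne0$. We require that the order of $M$ and the $|\xi_j^0|$ be polynomially bounded, and that the $M_{ji}$, $1/\sigma_j$ and $v_j^0$ be moderate.

For a finite or infinite sequence $\xi(0),\xi(1),\dots$ and a step $h$ with $0<h\le\delta$, put

$$E_j(k)=h\sum_{k'<k}e^{\xi_j(k')},\qquad v(k)=v^0+ME(k).$$

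The sequence is a *$\delta$-orbit* if, for all $j$ and as far as it extends,

$$|\xi_j(0)-\xi_j^0|\le\delta,\qquad|\xi_j(k+1)-\xi_j(k)-hv_j(k)|\le h\delta .$$

**(5.2) Lemma.** *For small $\delta$, the quantities $e^{\xi_j(k)}$, $v_j(k)$ and $E_j(k)$ have a moderate bound on all $\delta$-orbits, independent of $k,h,\delta$. The bound for cell $j$ involves only the data of $j$ and of the cells that feed it directly or indirectly.*

Proof. We use induction on $j$. Let $S$ be a bound for $\sum_{i<j}|M_{ji}|E_i$. Drop the index $j$, and put $a=\sigma e^\xi$ and $H=(1+v^2+2a)^{1/2}$. In one step $v$ becomes $v-ha+\gamma$, where the numbers $|\gamma|$ have sum at most $S$.

Suppose that $\delta+3hH\le\frac12$. Then the new value of $a$ satisfies $a'\le a[1+h(v+\delta)+h^2(v+\delta)^2]$, and hence

$$1+(v-ha)^2+2a'\le H^2+2ha(\delta+3hH^2).$$

It follows that the new value of $H$ is at most $H+|\gamma|+ha/2$. Summation gives

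$$H(k)\le H(0)+S+\sigma E(k)/2 .$$

The definition of $v(k)$ gives $\sigma E(k)\le H(0)+H(k)+S$. Therefore

$$H(k)\le3[H(0)+S],\qquad\sigma E(k)\le4[H(0)+S].$$

For small $\delta$ the first inequality maintains the supposition. From one cell to the next the bound on $E$ grows by at most a moderate factor. This proves the lemma.

Put $C=2^{2m+10}$.

**(5.3) Theorem.** *One can construct in polynomial time a network with rational $M$, integers $K\ge20$ and $B\ge10K$, and a number $\delta$, as follows. The initial vectors can be computed to polynomially many bits in polynomial time.*

*There are layers $0,\dots,L-1$ of two cells each, and a layer $L$ consisting of one cell $o$. All these cells have $\sigma_j=\sigma$. A cell of layer $l\ge1$ is fed by both cells of layer $l-1$, with equal coefficients. Every other cell is a source, which feeds exactly one cell. A first source feeds a layer cell. A second source feeds a first source, and each first source has at most one. There are no other connections.*

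*Let $h\le\delta$ be a power of 2, and put $t_k=-B+kh$. On every $\delta$-orbit:*

(i) *$E_o(k)\le0.1$ for $t_k\le-1$, and for all $k$ if $\Psi$ is false;*

(ii) *$E_o(k)\le e^K$ for $t_k\le0$;*

(iii) *$E_o(k)\ge2C^4$ for $t_k\ge0$, if $\Psi$ is true.*

Proof. Choose $K\ge20$ so that $\tau e^{0.15K-2}/2000\ge3C^4$. We give each cell a model function $\hat\xi(t)$ on $[-B,0]$. Its value and derivative at $-B$ are the initial data of the cell.

*The layers.* Put $\tilde X_0=X_0$. If the equation for $X_{l+1}$ is of the first form in (4.3), define the two models of layer $l$, and the next function $\tilde X_{l+1}$, by

$$\hat\xi^\pm=t\pm\eta\tilde X_l,\qquad\tilde X_{l+1}''=\frac{e^{\hat\xi^+}+e^{\hat\xi^-}-2e^t}{\eta^2}.$$

If it is of the second form, define them by

$$\hat\xi^\pm=\pm(\eta U_{l+1}+\eta^2\tilde X_l),\qquad\tilde X_{l+1}''=\frac{e^{\hat\xi^+}+e^{\hat\xi^-}-2-\eta^2U_{l+1}^2}{2\eta^3}+V_{l+1}.$$

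In both cases $\tilde X_{l+1}$ has at $-B$ the value and derivative of $X_{l+1}^0$.

By Taylor's formula these right sides differ by $O(\eta)$ from those of (4.3), evaluated at $\tilde X_l$. Let $\Delta_l=\max|\tilde X_l-X_l|$. While $\Delta_l\le1$, we have

$$\Delta_{l+1}\le DB^2(\Delta_l+\eta+e^{-B}),$$

with a moderate $D$ independent of $B$ and $\eta$. A polynomially bounded $B\ge10K$ makes $(2DB^2)^Le^{-B}\le0.005$. A small $\eta$ then makes all $\Delta_l\le0.01$.

The cell $o$ is fed, with coefficient $-1$, by a special source called the *brake*, whose model is $K_1(t+\tau/10)$. Let $\beta(t)$ be the twofold integral from $-B$ of the exponential of this model. Then $\beta\ge0$, and $\beta(t)\le1$ for $t\le-\tau/10$. The model of $o$ is

$$\hat\xi_o=K(\tilde X_L-\tfrac12+t/\tau)-\beta .$$

*The other sources.* Apart from the brake, the second derivative of each layer model has two parts. One, absent in layer 0, is a nonzero rational multiple of $e^{\hat\xi^+}+e^{\hat\xi^-}$ for the preceding layer. This defines the entries of $M$ between layers. The other is an explicit rational combination of $1$, $e^t$, and functions $\cos\nu t$ with $\nu>0$.

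We supply $1$ and $e^t$ by sources with models $0$ and $t$. For a term $\gamma\cos\nu t$ we use an *oscillator*. This is a first source with $\sigma_j=\nu^2$ and model $\eta_1\cos\nu t$. It is fed with coefficient $\nu^2$ by a second source with model $0$. It feeds the layer cell with coefficient $\gamma/\eta_1$, and we subtract $\gamma/\eta_1$ from the constant supplied to that cell.

The brake has $\sigma_j=\sigma'$. All other cells except the oscillators have $\sigma_j=\sigma$.

*Comparison with the models.* Interpolate a $\delta$-orbit linearly between the times $t_k$. By (5.2), on $[-B,0]$ we have

$$\xi_j'(t)=v_j^0+\sum_iM_{ji}\int_{-B}^te^{\xi_i}+O(\delta).\tag{5.4}$$

Consider a cell that is not an oscillator. By (5.4), its distance from its model is at most

$$B^2\big(\text{maximum error in its input}+\sigma_j\max e^{\xi_j}\big)+O(\delta).$$

We use this up to the first time that the distance reaches 1; the estimates below show that there is no such time. In particular, the sources with models $0$ and $t$ have errors $O(\sigma)+O(\delta)$.

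For an oscillator, let $v$ be the right side of (5.4) without its error term. While $|\xi|\le2\eta_1$ we have

$$\xi'=v+O(\delta),\qquad v'=-\nu^2\xi+O(\eta_1^2)+O(\sigma)+O(\delta).$$

The unperturbed system rotates the vector $(\nu\xi,v)$. Variation of constants therefore gives

$$\xi=\eta_1\cos\nu t+O(\eta_1^2)+O(\sigma)+O(\delta).$$

This maintains $|\xi|\le2\eta_1$. It also shows that $(e^\xi-1)/\eta_1$ differs from $\cos\nu t$ by $O(\eta_1)+O(\sigma)+O(\delta)$.

Each layer multiplies the error by a moderate factor independent of $\eta_1$ and $\sigma$. Hence every layer cell is within

$$O(\eta_1)+O(\sigma)+O(\sigma')+O(\delta)$$

of its model, the term $O(\sigma')$ coming from the brake.

Choose $\eta_1$ and then $\sigma$ small. By (5.2), the terms of $v_o$ other than those of the brake and of $o$ itself now have a moderate bound, valid for all time and independent of $K_1$. Choose the polynomially bounded $K_1$ so that $(e^{K_1\tau/10}-1)/K_1$ exceeds this bound by 3. Finally choose $\sigma'$ and $\delta$ small. Then $|\xi_o-\hat\xi_o|\le1$ on $[-B,0]$. Since the brake's $E$ is nondecreasing, we also have $v_o(k)\le-2$ for all $t_k\ge0$.

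*Conclusion.* On $[-B,0]$ the sum $E_o$ differs by $O(\delta)$ from $\int e^{\xi_o}$, and $\xi_o\le K(0.52+t/\tau)+1$. This proves (ii), and gives $E_o\le0.01$ up to the time $-\tau$.

If $\Psi$ is false, then $\xi_o\le1-0.45K\le-8$ on $[-\tau,0]$. Afterwards $\xi_o$ decreases by at least $h$ at each step, so the remaining sum is at most $2e^{-8}$. This proves (i).

If $\Psi$ is true, then $\xi_o\ge0.15K-2$ on the set described in (4.2)(ii). The choice of $K$ gives (iii). This completes the proof of theorem (5.3).

## 6. Construction of the Matrix; Proof of the Main Theorem.

Fix the network of (5.3), and let $h\le\min(\delta,2^{-m})$ be small. Adjoin one more cell $*$, as layer $L+1$. Its purpose is to turn a large value of $E_o$ into a change of rate. For distinct cells of the network put $\hat G_{ji}=-M_{ji}/\sigma_i$. Put $\hat G_{*o}=8/(h\sigma)$, and let all other entries involving $*$ be zero.

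Give layer $l$ the type $l\bmod2$, and give each source the type opposite to that of the cell it feeds. Then $\hat G_{ji}=0$ for cells of the same type.

**(6.1) Lemma.** *For large $R$, one can compute rational positions and weights $\bar W_i$ for these cells, and for some further sites that are not cells, such that the resulting fields $\bar F_j$ satisfy*

$$\frac{\bar W_i}{(\mu_j-\mu_i)\bar F_j}=\hat G_{ji}+O(1/R)$$

*for all cells $i,j$ of opposite types. The site $\mu_0$ has type opposite to that of $*$. The cell $*$ supplies all but a fraction $O(1/R)$ of $\bar F_0$, and of the total weight of its own type.*

Proof. We first assign a desired field to each cell, and afterwards arrange that it is attained.

Put the cells of layer $l$ at $R^{4l}$ and $2R^{4l}$, using only the first position if there is one cell. Give each the weight $R^l$. For a cell $j$ of layer $l\ge1$, let the desired field be $R^{l-1}/(\mu_j\hat G_{ji})$, where $i$ is any cell of layer $l-1$. For layer 0 let it be $1/R$.

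Thus the desired field in layer $l$ has order $R^{-3l-1}$, and layer $l-1$ contributes the required fractions of it. Every other layer of the opposite type contributes $O(R^{-3l-3})$.

Let $Q=R^{4L+8}$. Put the first sources of a layer cell at the distances $Q^{-2},2Q^{-2},3Q^{-2},\dots$ from it, and give them the desired field $Q^4$. Put each second source at the distance $Q^{-7}$ from the cell it feeds, and give it the desired field $Q^6$. Choose the side and the weight of each source $i$ so that it contributes exactly $\hat G_{ji}$ times the desired field at the cell $j$ that it feeds. The weights of first and second sources are then $O(Q^{-2})$ and $O(Q^{-3})$.

The unwanted contributions are as follows.

- At a layer cell, those of the sources are $O(Q^{-2})$.
- At a first source, those of all cells are $O(Q^3)$.
- At a second source, those of all cells are $O(Q^5)$.

In each case this is $O(1/R)$ times the desired field.

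Put $\mu_0=-R^{4L+4}$, with weight 1 and the stated type. At each cell, the field produced so far differs from the desired field by $O(Q^6)$. If the difference is not zero, supply it by a new site of the opposite type, at the distance $Q^{-20}$ on the proper side. This site has weight $O(Q^{-14})$, and it changes the field at any other cell by $O(Q^{-7})$. So all the desired fields are attained with relative error $O(1/R)$.

Finally, $*$ has weight $R^{L+1}$, while the other sites of its type have total weight $O(R^{L-1})$. The distances of all these sites from $\mu_0$ agree within a factor 3. This proves the lemma.

**Proof of theorem (2.5).** Let $s+1$ be the number of sites. Choose rational $g_j$, $g_*$ and $\Lambda$ so that

$$|g_j\bar W_j\bar F_j+2+hv_j^0/2|\le h^2,\qquad g_*\bar W_*\bar F_*=-\tfrac12,\qquad\Lambda d_0^2\bar W_0|\bar F_0|=2^{m+5},$$

where $j$ runs over the cells of the network. For small $\varepsilon$, (3.1) then defines $A$, and $s<n\le2s+1$.

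For a cell of the network, define $\xi_j(k)$ from the value of $p_j$ after $k$ *double* steps of the method by

$$\frac{p_j}{1-p_j}=\frac{h^2\sigma_j}{16}\,e^{\xi_j(k)}.\tag{6.2}$$

Consider the positive vector with weights $\bar W_i$, with $\xi(0)=\xi^0$, and with $p_*=0.01$. Its components and their reciprocals are moderate. Let $y_0$ be any vector that agrees with it componentwise within relative error $\varepsilon^2$, and put $x_0=A^{-1}y_0$. A rational $y_0$ in the interior of this set can be computed in polynomial time. The argument below applies to the whole set.

*The network is imitated.* Put $w=W_*/\bar W_*$. We consider the iteration as long as $w\ge1/C$ and the values of $p_*$ met so far have sum at most 10. We claim that during this time $\xi(k)$ is a $\delta$-orbit, and that $|c_j+2+hv_j(k)/2|\le h$ at each active step of a network cell $j$.

Suppose that this is known up to the start of the $k$-th double step. By (5.2), each $p_j$ is $O(h^2)$, and the sum of its past values is $O(h)$. The factors $1+O(\varepsilon^2|p|)$ of (3.5) therefore have product $1+O(\varepsilon^2)$, however large $k$ is. In particular, the sites that are not cells keep their weights up to such a factor, and $w\le1+O(\varepsilon^2)$.

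We take $R$ so large, and then $\varepsilon$ so small, that the terms $O(1/R)$ and $O(\varepsilon^2)$ in the following calculation are less than $h^2$. At the past active steps $Z_j=1+[4+O(h)]p_j$. Hence (6.2) gives

$$W_j/\bar W_j=1-\tfrac14h\sigma_jE_j(k)+O(h^2).\tag{6.3}$$

By (6.1), and since $|w-1|\le1$,

$$F_j/\bar F_j=1+\tfrac14h\sum_{i\ne j}M_{ji}E_i(k)+O(h^2).$$

Then (3.4) gives, at an active cell,

$$c_j=-2-\tfrac12hv_j(k)+O(h^2).\tag{6.4}$$

The first half of the double step changes the weights of the network by relative amounts $O(h^2)$. So (6.3) and (6.4) hold in the second half also. By (3.5),

$$\xi_j(k+1)-\xi_j(k)=2\log\left|\frac{1+c_j(1-p_j)}{1-c_jp_j}\right|+O(\varepsilon^2)=hv_j(k)+O(h^2).$$

The constants in $O(h^2)$ depend only on the network. For small $h$ this completes the induction.

The same calculation gives $F_*/\bar F_*=1-2E_o(k)+O(h)$. Thus, at the active steps of $*$,

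$$c_*=w\,[E_o(k)-\tfrac12+O(h)].\tag{6.5}$$

At its passive steps, $p_*$ and $1-p_*$ change by factors $1+O(\varepsilon^2)$. We now drop the subscript $*$.

*The period in which $E_o\le0.1$.* If $0.99\le w\le1.01$ and $p\le0.011$, then (6.5) gives $-0.6\le c\le-0.35$. By (3.5), $p$ is at least halved in each double step. The sum of $c^2p$ over the active steps is then less than $0.008$, so the assumptions on $w$ and $p$ persist.

All weights thus stay within one per cent of the $\bar W_i$. By (3.6) and (2.2), the ratios $\rho_k$ are at most $2^{-m}$ during this period. By (5.3)(i), the period lasts forever if $\Psi$ is false, and for at least $(B-1)/h>2^m$ double steps in any case. This proves (i), and the first part of (ii).

*The period $-1\le t_k\le0$.* Let $\Psi$ be true. At the beginning of this period $p\le2^{-(B-1)/h}$. During it $|c|\le2e^K$, by (5.3)(ii), so each double step multiplies $p$ by at most $e^{2K+3}$. Since $B\ge10K$, we have $p\le e^{-4K/h}$ throughout, and $w$ remains above $0.9$. Also $p$ remains positive, since $c\ge-0.6$ at all times.

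*The period $t_k\ge0$.* While $w\ge1/C$, (5.3)(iii) and (6.5) give $c\ge C^3$. Suppose that $w$ never falls below $1/C$. Then $Z\le2C$ at each active step.

If $1-p\ge1/(3C)$ before such a step, as is true at the outset, then $c^2p\le6C^2$. Hence $cp\le6/C$ and $p\le6/C^4$. Now (3.5) gives

$$1-p'\ge\frac{0.9}{2C},\qquad p'\ge\frac{c^2(1-p)^2}{2C}\,p\ge3p .$$

So the inequality $1-p\ge1/(3C)$ persists, and $p$ is at least doubled in every double step. Because the growth is geometric and $p\le1$, the sum of the values of $p$ stays below 10, and all our estimates remain in force. But a positive number bounded by 1 cannot be doubled forever.

Therefore some active step of $*$ brings $w$ below $1/C$. The new $1/w$ is still moderate, since $Z\le1+c^2$ and $E_o$ is moderate. At the next step $\mu_0$ is active, and (6.1) gives $|F_0|\le2|\bar F_0|/C$. By (3.6), the ratio at this step is at least

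$$(1+3\cdot2^{-m-5})^{-1}-O(\varepsilon^2)\ge1-2^{-m}.$$

By (2.2), $\rho_\infty$ is at least as large. This completes the proof of theorem (2.5).

## 7. Well-conditioned Matrices; Remaining Questions.

By Birman's bound, a rate close to 1 requires a large condition number. The difficulty of prediction, however, does not come from the condition number.

**(7.1) Theorem.** *Given $\Psi$ and $m$, one can compute in polynomial time an integer $s$, a rational diagonal positive definite $A$ with $\lambda_n/\lambda_1\le1+2^{-m}$, and a rational $x_0$ with $\rho_0>0$, such that*

$$\rho_\infty\le2\rho_0\ \text{ if }\Psi\text{ is false},\qquad\rho_\infty\ge2^{2m+8}\rho_0\ \text{ if }\Psi\text{ is true}.$$

*Hence, with $s$ part of the input, it is PSPACE-hard to estimate $\rho_\infty$ within a factor $2^m$ for such matrices.*

Proof. Add one large integer to all the eigenvalues constructed in Sec. 6, so that $\lambda_n/\lambda_1\le1+2^{-m}$ and $(\lambda_n/\lambda_1)^{2s+2}\le1.1$. Keep $y_0$, and put $x_0=A^{-1}y_0$. The vectors $y_k$ are unchanged.

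Let $\Phi_k=\|P_k(A)z_k\|^2/\|z_k\|^2$; this is the monotone quantity of theorem (3.3) of [6]. By (3.2),

$$\Phi_k=\frac{\varepsilon^2}{\|y_k\|^2\,\|y_{k+1}\|^2}.$$

The denominator is, within $O(\varepsilon^2)$, the product of the total weights of the two types. If $\Psi$ is false, the weights stay within one per cent of the $\bar W_i$, so $\Phi_k\le1.1\,\Phi_0$ for all $k$. If $\Psi$ is true, then $\Phi_k\ge C\Phi_0/3$ at the last step considered in Sec. 6, by (6.1).

By (2.1) and the location of the zeros of $P_k$, the number $\lambda_1^{2s}\rho_k/\Phi_k$ lies between $(\lambda_1/\lambda_n)^{2s+1}$ and $\lambda_n/\lambda_1$. It therefore varies with $k$ by a factor of at most $1.1$, and the two inequalities follow. Since $\rho_0$ can be computed exactly in polynomial time, the theorem is proved.

These results are lower bounds only. The author does not know whether $\rho_\infty$ can be approximated in polynomial space, or whether the problem remains hard for some fixed $s$.

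## References

[1] Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. 11, 1–16 (1959).

[2] Birman, M. Sh.: Some estimates for the method of steepest descent (Russian). Uspekhi Mat. Nauk 5, no. 3, 152–155 (1950).

[3] Chatziafratis, V., Roughgarden, T. and Wang, J. R.: On the computational power of online gradient descent. Proc. 32nd Conference on Learning Theory, 624–662 (2019).

[4] Colbrook, M. J., Stepaniants, G. and Townsend, A.: A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659 (2026).

[5] Fearnley, J. and Savani, R.: The complexity of the simplex method. Proc. 47th ACM Symposium on Theory of Computing, 201–208 (2015).

[6] Forsythe, G. E.: On the asymptotic directions of the s-dimensional optimum gradient method. Technical Report CS 61, Stanford University (1967); Numer. Math. 11, 57–76 (1968).

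[7] Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. 33, 181–193 (1979).

[8] Kawamura, A.: Lipschitz continuous ordinary differential equations are polynomial-space complete. Comput. Complexity 19, 305–332 (2010).

[9] Pronzato, L., Wynn, H. P. and Zhigljavsky, A.: A dynamical-system analysis of the optimum s-gradient algorithm. Pp. 39–80 of Optimal Design and Related Areas in Optimization and Statistics. New York: Springer 2009.

[10] Stockmeyer, L. J. and Meyer, A. R.: Word problems requiring exponential time. Proc. 5th ACM Symposium on Theory of Computing, 1–9 (1973).

[11] Valiant, L. G.: Short monotone formulae for the majority function. J. Algorithms 5, 363–366 (1984).

[12] Yu, T.: The essential best and average rate of convergence of the exact line search gradient descent method. arXiv:2305.09140 (2023).

[13] Zhuk, P. F. and Bondarenko, L. N.: On a conjecture of G. Forsythe. Mat. Sb. 121(163), 435–453 (1983); Math. USSR-Sb. 49, 427–445 (1984).
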